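\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\diag}{\operatorname{diag}}

\title{Superpolylogarithmic Lower Bounds for Adaptive Gradient Scaling\\ under Linear Equality and Bound Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds are proved for adaptive gradient scaling in the presence of constraints. Over a box, Adagrad matches, up to a constant factor, the guarantee of the best fixed scaling matrix chosen in hindsight. It is shown that, for every large $n$, there is an intersection of the unit box in $\R^n$ with an affine subspace over which every online algorithm loses a factor $\exp(c\sqrt{\log n\log\log n})$ against this guarantee on some sequence of linear losses. The same holds against the Rademacher complexity of the sequence, and against a diagonal second-moment bound evaluated with the best Lagrange multipliers. The obstruction persists in offline optimization. On the same set there is a family of smooth convex objectives, each of which is minimized to constant accuracy by $O(\log n\log\log n)$ projected gradient steps with a suitable fixed matrix, while every first-order method with feasible queries needs $\exp(c\sqrt{\log n\log\log n})$ queries on some member. With one semidefinite constraint of order $n$ in place of the bounds, the worst-case loss against the best fixed matrix is polynomial in $n$. The proofs use low-degree polynomials over finite fields to simulate an exponentially large binary tree with few constraints.
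\end{abstract}

\section{Introduction}

Methods that scale each coordinate by accumulated squared gradients, such as Adagrad \cite{DHS,MS} and Adam \cite{KB}, are standard tools for training machine learning models. A principal theoretical reason for using them is that they learn a good scaling at almost no cost. Over a box, the regret of Adagrad is within a constant factor of the bound that the projected gradient method would have with the best matrix chosen in hindsight.

Several recent methods bring such scaling to constrained problems \cite{ONeill,WPZC,GT}. In particular, Wang, Piermarini, Zhu, and Curtis \cite{WPZC} extend Adam to the stochastic SQP framework of \cite{BCRZ}, seeking guarantees as strong as those for unconstrained problems. Their central design decision is to accumulate projected gradients, which are gradients shifted by a particular choice of Lagrange multipliers. Their bound for Adam contains the dimension explicitly and makes no comparison with the best scaling. This leaves a basic question. Does some choice of multipliers, or any other device, preserve the competitive guarantee of adaptive scaling once equality constraints are added, at least up to logarithmic factors?

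We show that the answer is negative for linear equality constraints together with bounds, which is the standard form of a polytope. Our contributions are as follows, where $n$ is large and $c>0$ denotes an absolute constant.
\begin{itemize}
\item In hindsight, good multipliers always exist. On every bounded standard-form polytope in $\R^n$, a diagonal second-moment bound evaluated with the best multipliers is within a factor $O(\sqrt{\log n})$ of the Rademacher complexity of the gradient sequence (Theorem~\ref{thm.hindsight}).
\item On some such polytope, no online algorithm comes within a factor $\exp(c\sqrt{\log n\log\log n})$ of this bound, of the Rademacher complexity, or of the bound for the best fixed matrix (Theorem~\ref{thm.online}). This factor exceeds every power of $\log n$. The algorithm may be randomized and may use unlimited computation.
\item A loss of the same form occurs in minimizing one smooth convex function with exact gradients, for every method that queries only feasible points (Theorem~\ref{thm.offline}).
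\item With a semidefinite constraint of order $n$ in place of the bounds, the online and offline losses against the best fixed matrix can be $n^c$ (Theorems~\ref{thm.online} and \ref{thm.offline}).
\end{itemize}

The closest earlier work is that of McMahan and Streeter \cite{MS} and of Foster, Rakhlin, and Sridharan \cite{FRS}. The former obtain constant competitive ratios for boxes and ellipsoids; for other sets, their ratios depend on how well the set is approximated by a simple one. (For more recent structured preconditioners, see \cite{Xie}.) The latter relate Rademacher regret bounds to martingale inequalities. In their prediction protocol, they obtain a factor $O(\log n)$, with an additive term logarithmic in the horizon, for every centrally symmetric polytope with $2n$ facets. This covers a box cut by equations \emph{through its center}. Our online bound holds in their protocol as well, so their guarantee does not extend to off-center equations. Central symmetry is also assumed in the construction of optimal regularizers in \cite{GSJ}.

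Binary trees are the classical means of separating sequential from statistical complexity \cite{Littlestone,Garling,RST}. However, the direct representation of a tree of depth $K$ has $2^K$ variables, which gives a ratio of only about $\sqrt{\log n}$. We know of no earlier lower bound on these ratios that is superpolylogarithmic in the number of inequalities. Our new step is to simulate the tree with $\exp(O(\log^2K/\log\log K))$ nonnegative variables, or with one semidefinite matrix of order $K^{O(1)}$. The simulation borrows low-degree extensions and line-by-line reasoning from \cite{BFLS,LFKN}, locally consistent distributions from \cite{SA,Lasserre}, and expander walks from \cite{AKS,TaShma}. Low-degree extensions and local consistency are also combined, for a different purpose, in no-signaling proofs \cite{KRR}.

\subsection{Outline}

The feasible sets and benchmarks are defined, and the benchmarks compared, in \S\ref{sec.problem}. The tree simulations are constructed in \S\ref{sec.tree}. In \S\ref{sec.lower}, we derive the online and offline lower bounds. Limitations and open questions are given in \S\ref{sec.conclusion}.

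\section{Problem Formulation and Hindsight Benchmarks}\label{sec.problem}

We consider nonempty compact feasible sets of the form
\begin{equation}\label{eq.lp}
\Xcal=\{x\in\R^n : Jx=b,\ x\ge0\},
\end{equation}
where $J$ has full row rank, and of the form
\begin{equation}\label{eq.sdp}
\Xcal=\{X\in\mathbb{S}^n : \mathcal{J}(X)=b,\ X\succeq0\},
\end{equation}
where $\mathbb{S}^n$ is the space of symmetric $n\times n$ matrices and $\mathcal{J}$ is linear. We use vector notation for both, with the trace inner product understood in \eqref{eq.sdp}. For $H\succ0$, let $\|x\|_H^2:=x^THx$ and $\diam_H(\Xcal):=\max_{x,x'\in\Xcal}\|x-x'\|_H$.

In iteration $k$, an online algorithm chooses $x_k\in\Xcal$ and then observes a gradient $g_k$. Its regret on $g=(g_1,\dots,g_K)$ is
\[
\Reg(g):=\sum_{k=1}^Kg_k^Tx_k-\min_{x\in\Xcal}\sum_{k=1}^Kg_k^Tx.
\]
The projected gradient method with a fixed matrix $H$ and step size $\alpha$ sets
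\begin{equation}\label{eq.pg}
x_{k+1}\gets\arg\min_{x\in\Xcal}\ g_k^Tx+\tfrac1{2\alpha}\|x-x_k\|_H^2 .
\end{equation}
Optimizing its standard regret bound over $\alpha$ and $H$ gives our first benchmark,
\[
B(g):=\inf_{H\succ0}\ \diam_H(\Xcal)\Big(\sum_{k=1}^K\|g_k\|_{H^{-1}}^2\Big)^{1/2}.
\]
The second is the Rademacher complexity. With independent uniform signs $\xi_1,\dots,\xi_K$, it is
\[
R(g):=\E\Big[\max_{x\in\Xcal}\sum_{k=1}^K\xi_kg_k^Tx\Big].
\]
By symmetry, $2R(g)=\E[\max_{x,x'\in\Xcal}\sum_k\xi_kg_k^T(x-x')]$, so the Cauchy--Schwarz inequality gives $R(g)\le B(g)/2$.

For comparison, suppose that $\Xcal=[0,1]^n$. The diagonal method in \cite[Corollary~2]{MS} has $\Reg(g)\le2\sum_i(\sum_kg_{k,i}^2)^{1/2}$, and so Khintchine's inequality yields
\begin{equation}\label{eq.box}
\Reg(g)\le4\sqrt2\,R(g)\le3B(g)\quad\text{for all } g.
\end{equation}
This is the guarantee that one would like to retain.

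On a set \eqref{eq.lp}, replacing $g_k$ by a Lagrangian gradient $g_k+J^Ty_k$ changes neither the regret of a given sequence of iterates nor $R(g)$. The projected gradient of \cite{WPZC} corresponds to $y_k=-(JJ^T)^{-1}Jg_k$. Our third benchmark is the Adagrad sum, weighted by a feasible point and evaluated with the best multipliers:
\[
N(g):=\inf_{y_1,\dots,y_K}\ \max_{x\in\Xcal}\ \sum_{i=1}^nx_i\Big(\sum_{k=1}^K[g_k+J^Ty_k]_i^2\Big)^{1/2}.
\]
The next theorem shows that these diagonal statistics capture the Rademacher complexity. Its proof combines linear programming duality with the truncation argument behind level-one inequalities \cite{Talagrand}. We use the Khintchine--Kahane inequality \cite{LO}: for any seminorm, $(\E\|\sum_k\xi_kg_k\|^2)^{1/2}\le\sqrt2\,\E\|\sum_k\xi_kg_k\|$.

\begin{theorem}\label{thm.hindsight}
Let $\Xcal$ be a nonempty bounded set of the form \eqref{eq.lp}, and let $\tau:=\sqrt{2\log(2n)}$. Then, for every $g$,
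\[
R(g)/\tau\le N(g)\le(\tau+3)R(g).
\]
\end{theorem}
\begin{proof}
For any multipliers, let $u_k:=g_k+J^Ty_k$ and $S_i:=(\sum_ku_{k,i}^2)^{1/2}$. For $x\in\Xcal$ one has
\[
\sum_k\xi_ku_k^Tx\le\Big(\sum_ix_iS_i\Big)\max_{i:S_i>0}\frac{|\sum_k\xi_ku_{k,i}|}{S_i}.
\]
The last factor is a maximum of at most $2n$ variables that are $1$-sub-Gaussian, so its mean is at most $\tau$. This gives the first inequality.

For the second, duality provides, for each $\xi$, a vector $y(\xi)$ such that
\[
s(\xi):=J^Ty(\xi)-\sum_k\xi_kg_k\ge0\quad\text{and}\quad b^Ty(\xi)=\max_{x'\in\Xcal}\sum_k\xi_kg_k^Tx'.
\]
Fix $x\in\Xcal$. Then $s(\xi)^Tx=\max_{x'\in\Xcal}\sum_k\xi_kg_k^T(x'-x)$ has mean $R(g)$. It is at most the width of $\Xcal$ in the direction $\sum_k\xi_kg_k$, which is a seminorm of that vector with mean $2R(g)$. Hence $(\E[(s^Tx)^2])^{1/2}\le3R(g)$.

Take $y_k:=-\E[\xi_ky(\xi)]$, so that $u_k=-\E[\xi_ks(\xi)]$. For each $i$ there is then a unit vector $\theta_i\in\R^K$ with $S_i=\E[(\theta_i^T\xi)s_i(\xi)]$. The variable $Z:=\max_i(\theta_i^T\xi-\tau)_+$ satisfies
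\[
\E[Z^2]\le n\int_0^\infty2re^{-(\tau+r)^2/2}\,dr\le2ne^{-\tau^2/2}=1.
\]
Since $s\ge0$ and $x\ge0$, it follows that $\sum_ix_iS_i\le\E[(\tau+Z)s^Tx]\le(\tau+3)R(g)$.
\end{proof}

Thus, if the multipliers may be chosen with knowledge of the whole sequence, coordinatewise second moments lose very little. The rest of the paper shows that no algorithm can attain the resulting bound.

\section{Compact Simulations of a Binary Tree}\label{sec.tree}

Let $\Omega:=\{\pm1\}^K$ be the leaves of a binary tree, whose nodes are the sign strings $\nu$ of length $|\nu|\le K$. We write $\nu\sigma$ for $\nu$ followed by the sign $\sigma$, and $\omega_{<k}$ and $\omega_{\le k}$ for prefixes of $\omega\in\Omega$. For $|\nu|=k-1<K$, define
\[
h_\nu(\omega):=\omega_k\one[\omega_{<k}=\nu].
\]
This is the direction that the path to $\omega$ takes at $\nu$, or zero if the path misses $\nu$.

\begin{definition}\label{def.sim}
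A compact convex set $\Xcal$ \emph{simulates depth $K$} if there are vectors $\{a_\nu\}_{|\nu|<K}$ with the following properties.
\begin{enumerate}
\item[(a)] For each $\omega\in\Omega$, there is $x_\omega\in\Xcal$ with $a_{\omega_{<k}}^Tx_\omega=\omega_k$ for all $k\in\{1,\dots,K\}$.
\item[(b)] For each $x\in\Xcal$, there is a probability measure $\mu_x$ on $\Omega$ with $|a_\nu^Tx-\E_{\mu_x}[h_\nu]|\le K^{-2}$ whenever $|\nu|<K$.
\end{enumerate}
\end{definition}

The simplex of all probability measures on $\Omega$ has these properties. To obtain a much smaller set, we replace the test $\omega_{<k}=\nu$ by a comparison of short fingerprints, and we use signed measures that need only be nonnegative on a small family of events. The danger is that a path that has left $\nu$ may appear to rejoin it. The inequalities of the formulation must certify that this is rare.

\subsection{Fingerprints and Signed Measures}

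Let $D\ge8$ be an integer, let $K:=D^D$, and let $\F$ be the field of prime order $q>D$. Enumerate the grid $\{1,\dots,D\}^D\subset\F^D$ as $\zeta_1,\dots,\zeta_K$. For a string $\nu$ of length $k$, let $p_\nu:\F^D\to\F$ be the unique polynomial, of degree less than $D$ in each variable, such that
\[
p_\nu(\zeta_j)=\nu_j\ \text{ for } j\le k\quad\text{and}\quad p_\nu(\zeta_j)=0\ \text{ for } j>k.
\]
Let $(z_1,\dots,z_t)$ be a random tuple of points in $\F^D$, whose distribution is chosen later and does not depend on $\nu$. For $|\nu|=k$, define
\[
A_\nu(\omega):=\mathbb{P}\big[p_{\omega_{\le k}}(z_i)=p_\nu(z_i)\ \text{for all}\ i\in\{1,\dots,t\}\big].
\]
Then $A_\nu(\omega)=1$ whenever $\nu$ is a prefix of $\omega$. If $|\nu|=k-1$ and $\omega_k=\sigma$, linearity of interpolation gives $p_{\omega_{\le k}}-p_{\nu\sigma}=p_{\omega_{<k}}-p_\nu$. Therefore,
\begin{equation}\label{eq.step}
\one[\omega_k=\sigma]A_{\nu\sigma}=\one[\omega_k=\sigma]A_\nu .
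\end{equation}

By a \emph{signed measure of mass one} we mean a linear functional $\M$ on the real functions on $\Omega$ with $\M[1]=1$. Our first lemma rounds such a functional to a probability measure.

\begin{lemma}\label{lem.round}
Suppose that $\M$ has mass one and that, for each $k\in\{1,\dots,K\}$ and each $\nu$ of length $k$,
\begin{equation}\label{eq.cert}
\M\big[\one[\omega_k=\nu_k]A_\nu\big]\ge0\quad\text{and}\quad0\le\M\big[\one[\omega_k\ne\nu_k]A_\nu\big]\le K^{-3}.
\end{equation}
Then there is a probability measure $\mu$ on $\Omega$ such that $|\M[\omega_kA_\nu]-\E_\mu[h_\nu]|\le K^{-2}$ whenever $|\nu|=k-1<K$.
\end{lemma}
\begin{proof}
Let $\alpha_\nu:=\M[A_\nu]$ and, for $|\nu|=k-1$, let $\gamma_{\nu\sigma}:=\M[\one[\omega_k=\sigma]A_\nu]$. By \eqref{eq.step} and \eqref{eq.cert},
\[
\gamma_{\nu\sigma}\ge0,\qquad\alpha_\nu=\gamma_{\nu+}+\gamma_{\nu-},\qquad\text{and}\qquad0\le\alpha_{\nu\sigma}-\gamma_{\nu\sigma}\le K^{-3}.
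\]
Set $\theta_{\nu\sigma}:=\gamma_{\nu\sigma}/\alpha_\nu$, or $\theta_{\nu\sigma}:=1/2$ if $\alpha_\nu=0$. Let $\mu$ be the law of the path that moves from $\nu$ to $\nu\sigma$ with probability $\theta_{\nu\sigma}$, and let $\mu(\nu)$ be the probability that it visits $\nu$. At the root, both $\alpha_\nu$ and $\mu(\nu)$ equal one. Moreover,
\[
\alpha_{\nu\sigma}-\mu(\nu\sigma)=(\alpha_{\nu\sigma}-\gamma_{\nu\sigma})+\theta_{\nu\sigma}(\alpha_\nu-\mu(\nu)).
\]
By induction, $0\le\alpha_\nu-\mu(\nu)\le|\nu|K^{-3}$. The conclusion follows since
\[
\M[\omega_kA_\nu]-\E_\mu[h_\nu]=(\theta_{\nu+}-\theta_{\nu-})(\alpha_\nu-\mu(\nu)).\qedhere
\]
\end{proof}

We now introduce the events that certify \eqref{eq.cert}. A \emph{line event of index $k$} is a set
\[
E(k,\ell,\sigma,\varphi):=\{\omega\in\Omega:\ \omega_k=\sigma\ \text{and}\ p_{\omega_{\le k}}=\varphi\ \text{on}\ \ell\},
\]
where $\ell\subset\F^D$ is an axis-parallel line, $\sigma\in\{\pm1\}$, and $\varphi$ is a univariate polynomial on $\ell$ of degree less than $D$. For fixed $(k,\ell)$, these events partition $\Omega$. There are $Dq^{D-1}$ lines and $q^D$ polynomials on each, so the number of line events, counted by their labels, is
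\begin{equation}\label{eq.count}
2KDq^{2D-1}.
\end{equation}

Given $\nu$ of length $k\ge1$, we use the following shorthand for functions of $\omega$:
\begin{equation}\label{eq.short}
\iota:=\one[\omega_k\ne\nu_k],\qquad\chi_z:=\one[p_{\omega_{\le k}}(z)=p_\nu(z)],\qquad\bar\chi:=q^{-D}\sum_{z\in\F^D}\chi_z.
\end{equation}
Observe that $\iota$, and $\chi_z$ for each $z\in\ell$, are constant on $E(k,\ell,\sigma,\varphi)$.

\begin{lemma}\label{lem.line}
Let $\delta:=D(D-1)/q$. For every $\nu$ of length $k\ge1$, the function $\iota(\delta-\bar\chi)$ is a nonnegative combination of indicators of line events of index $k$.
\end{lemma}
\begin{proof}
For $j\in\{0,\dots,D\}$, let $Z_j$ be the set of points whose last $D-j$ coordinates agree with those of $\zeta_k$, and let $\bar\chi_j$ be the average of $\chi_z$ over $Z_j$. Then $\bar\chi_D=\bar\chi$. Also $\iota\bar\chi_0=0$, because the two polynomials take the values $\omega_k$ and $\nu_k$ at $\zeta_k$, and $q$ is odd.

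For $j\ge1$ and $z\in Z_{j-1}$, let $\ell$ be the line through $z$ in the $j$th coordinate direction. The function
\begin{equation}\label{eq.oneline}
\iota\Big(\frac{D-1}q+\chi_z-\frac1q\sum_{z'\in\ell}\chi_{z'}\Big)
\end{equation}
is constant on each event $E(k,\ell,\sigma,\varphi)$, and the constant is nonnegative. Indeed, if $\varphi=p_\nu$ on $\ell$, the last two terms cancel. Otherwise $\varphi$ and $p_\nu$ agree at no more than $D-1$ points of $\ell$. Hence \eqref{eq.oneline} is a nonnegative combination of the indicators of these events.

As $z$ ranges over $Z_{j-1}$, the lines $\ell$ partition $Z_j$. The average of \eqref{eq.oneline} over $z$ is therefore $\iota((D-1)/q+\bar\chi_{j-1}-\bar\chi_j)$. Summing over $j\in\{1,\dots,D\}$ gives $\iota(\delta-\bar\chi)$.
\end{proof}

\subsection{Simulation with Bound Constraints}

For the polytope, we use a single evaluation point in a large field.

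\begin{lemma}\label{lem.lp}
For each $D\ge8$ and $n\ge D^{10D^2}$, some set of the form \eqref{eq.lp} that is contained in $[0,1]^n$ simulates depth $K=D^D$.
\end{lemma}
\begin{proof}
Choose a prime $q\in[K^4,2K^4]$, so that $\delta\le K^{-3}$. Let $t=1$ with $z_1$ uniform, so that $A_\nu=\bar\chi$. The number \eqref{eq.count} is at most $q^{2D}\le K^{10D}\le n$. Let $\psi(\omega)\in\{0,1\}^n$ list the indicators of all line events, padded with zeros, and define
\[
\Xcal:=\{x\in\R^n:x\ge0\}\cap\aff\{\psi(\omega):\omega\in\Omega\}.
\]
This set has the form \eqref{eq.lp}. The coordinates belonging to one pair $(k,\ell)$ sum to one on $\Xcal$, and the padded coordinates vanish, so $\Xcal\subseteq[0,1]^n$.

If $|\nu|=k$, then each function $\one[\omega_k=\sigma]\chi_z$ is a sum of indicators of line events, so $\one[\omega_k=\sigma]A_\nu$ is a nonnegative combination of them. If $|\nu|=k-1$, then \eqref{eq.step} gives $\omega_kA_\nu=\sum_\sigma\sigma\one[\omega_k=\sigma]A_{\nu\sigma}$. Hence there is $a_\nu\in\R^n$ with
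\begin{equation}\label{eq.a}
a_\nu^T\psi(\omega)=\omega_kA_\nu(\omega)\quad\text{for all }\omega\in\Omega.
\end{equation}
Property (a) of Definition~\ref{def.sim} holds with $x_\omega:=\psi(\omega)$.

Now let $x\in\Xcal$. Since $x$ lies in the affine hull, $x=\M[\psi]$ for some signed measure $\M$ of mass one. Since $x\ge0$, this measure is nonnegative on every line event. This gives both nonnegativity conditions in \eqref{eq.cert}, as well as $\M[\iota]=1-\M[1-\iota]\le1$. By Lemma~\ref{lem.line},
\[
\M[\iota A_\nu]=\M[\iota\bar\chi]\le\delta\M[\iota]\le K^{-3}.
\]
Thus \eqref{eq.cert} holds, and property (b) follows from \eqref{eq.a} and Lemma~\ref{lem.round}.
\end{proof}

\subsection{Simulation with a Semidefinite Constraint}

The size in Lemma~\ref{lem.lp} is superpolynomial in $K$ because the field is large. With a semidefinite constraint, we can use a small field and reduce the error by evaluating along a random walk. The point is that the usual spectral analysis of such a walk can be written as a sum of squares of functions from a small space.

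\begin{lemma}\label{lem.sdp}
For each $D\ge8$ and $n\ge D^{82D}$, some compact set of the form \eqref{eq.sdp} simulates depth $K=D^D$.
\end{lemma}
\begin{proof}
Choose a prime $q\in[D^4,2D^4]$, so that $\delta\le D^{-2}$ and $q\le D^5$.

\emph{The walk.} As in \cite{AR}, draw $D^5$ independent uniform vectors $d_i\in\F^D$. Let $W$ be the symmetric transition matrix of the walk that adds one of the $2D^5$ increments $\pm d_i$, chosen uniformly. Its eigenvalues on the nonconstant characters are $D^{-5}\sum_i\cos(2\pi u^Td_i/q)$ for $u\in\F^D\setminus\{0\}$. By Hoeffding's inequality, each exceeds $1/D$ in magnitude with probability at most $2e^{-D^3/2}$. Since $2q^De^{-D^3/2}<1$, we may fix the $d_i$ such that $W=W_0+W_1$, where $W_0$ replaces a vector by its average and $\|W_1\|_2\le1/D$. Let $t:=6D$, and let $(z_1,\dots,z_t)$ be this walk from a uniform starting point.

\emph{The set.} A \emph{walk event of index $k$} specifies the values of $p_{\omega_{\le k}}$ along one fixed walk with $t$ points. Let $\psi(\omega)$ list the indicators of all intersections of a walk event and a line event of the same index. There are at most $q^DD^{6t}\le K^{41}$ walks, $q^t\le K^{30}$ lists of values, and, by \eqref{eq.count}, at most $K^{11}$ line events. Hence we may pad $\psi$ with zeros to length $n$. Define
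\[
\Xcal:=\{X\in\mathbb{S}^n:X\succeq0\}\cap\aff\{\psi(\omega)\psi(\omega)^T:\omega\in\Omega\}.
\]
The events for a fixed index, line, and walk partition $\Omega$. Thus the trace is constant on $\Xcal$, and $\Xcal$ is compact.

For $|\nu|=k$, the function $\one[\omega_k=\sigma]A_\nu$ is a nonnegative combination of the components $\psi_i=\psi_i^2$. As in \eqref{eq.a}, for $|\nu|=k-1$ there is therefore a diagonal matrix $a_\nu$ whose inner product with $\psi(\omega)\psi(\omega)^T$ equals $\omega_kA_\nu(\omega)$. This gives property (a).

Each $X\in\Xcal$ equals $\M[\psi\psi^T]$ for a signed measure $\M$ of mass one. Let $V$ be the span of the components of $\psi$, which contains the constants. Since $X\succeq0$, one has $\M[\phi^2]\ge0$ for all $\phi\in V$. In particular, $\M[\psi_i]\ge0$ for all $i$, which gives the nonnegativity conditions in \eqref{eq.cert} and $\M[\iota]\le1$. By Lemma~\ref{lem.round}, it remains to prove that $\M[\iota A_\nu]\le K^{-3}$.

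\emph{The certificate.} Fix $\nu$ of length $k\ge1$ and recall \eqref{eq.short}. For functions on $\Omega$, write $F\preceq F'$ if $F'-F$ is a sum of squares of members of $V$; this implies $\M[F]\le\M[F']$. For a vector $v$ indexed by $\F^D$, let $\bar v$ be the average of its entries and $|v|^2$ the average of their squares. Set $C:=\diag(\chi)$, let $v_0$ be the vector of ones, and let $v_{j+1}:=CWv_j$. Expanding the product shows that $\bar v_t=A_\nu$. It also shows that, for $j\le t$, every entry of $v_j$ lies in the span $U$ of the indicators of walk events of index $k$. If $\phi\in U$, then $V$ contains $\iota\phi$, $\iota\chi_z\phi$, and $\one_E\phi$ for each line event $E$ of index $k$.

Let $v=v_j$ with $j<t$. Since $CWv=\bar v\chi+CW_1v$ and $|\chi|^2=\bar\chi$, we claim that
\begin{align*}
\iota|CWv|^2&\preceq2\iota\bar v^2\bar\chi+2\iota|CW_1v|^2\\
&\preceq2\delta\iota\bar v^2+2\iota|W_1v|^2\\
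&\preceq4D^{-2}\iota|v|^2 .
\end{align*}
In the first line, the difference is $|\iota(\bar v\chi-CW_1v)|^2$, and the entries of this vector belong to $V$. In the second, the difference is
\[
2\bar v^2\iota(\delta-\bar\chi)+2|\iota(I-C)W_1v|^2.
\]
By Lemma~\ref{lem.line}, the first of these terms is a nonnegative combination of squares $(\bar v\one_E)^2$, and the vector in the second has entries in $V$. In the third line, the difference is a quadratic form in the entries of $\iota v$ with constant coefficients. It is positive semidefinite because $\delta\le D^{-2}$ and $\|W_1\|_2\le1/D$. This proves the claim.

With $\rho:=(2/D)^t$, induction gives $\M[\iota\bar v_t^2]\le\M[\iota|v_t|^2]\le\rho^2\M[\iota]\le\rho^2$. Finally, $\M[(\rho-\iota\bar v_t)^2]\ge0$ yields
\[
\M[\iota A_\nu]=\M[\iota\bar v_t]\le\frac{\rho^2+\M[\iota\bar v_t^2]}{2\rho}\le\rho\le D^{-t/2}=K^{-3}.\qedhere
\]
\end{proof}

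We summarize the two constructions in terms of $n$.

\begin{theorem}\label{thm.sim}
For every sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(i)] Some set \eqref{eq.lp} contained in $[0,1]^n$ simulates a depth $K$ with $\log K=\Theta(\sqrt{\log n\log\log n})$.
\item[(ii)] Some compact set \eqref{eq.sdp} simulates a depth $K$ with $\log K=\Theta(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the largest $D$ allowed by Lemma~\ref{lem.lp} or Lemma~\ref{lem.sdp}. In the first case, $D^2\log D=\Theta(\log n)$ and $\log D=\Theta(\log\log n)$, so $\log^2K=D^2\log^2D=\Theta(\log n\log\log n)$. In the second, $\log K=D\log D=\Theta(\log n)$.
\end{proof}

\section{Lower Bounds for Adaptive Methods}\label{sec.lower}

Throughout this section, $\Xcal$ simulates a depth $K\ge32$, and $\lambda:=1+\lceil\log_2K\rceil$. For $j\in\{0,\dots,K\}$, let $e_{[j]}\in\R^K$ be the indicator vector of $\{1,\dots,j\}$. Two elementary lemmas provide the matrices that are good in hindsight. The first is the standard dyadic factorization of partial sums.

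\begin{lemma}\label{lem.dyadic}
There is a symmetric matrix $Q_0\succeq I$ of order $K$, with entries in $[0,\lambda]$, such that $\|e_{[j]}\|_{Q_0^{-1}}\le\sqrt\lambda$ for all $j$.
\end{lemma}
\begin{proof}
For each $l\in\{0,\dots,\lambda-1\}$, partition $\{1,\dots,K\}$ into consecutive blocks of length $2^l$, the last possibly shorter. Let the columns of $Y$ be the indicators of all these blocks, and set $Q_0:=YY^T$. Each index lies in $\lambda$ blocks, and the singletons give $Q_0\succeq I$. The binary expansion of $j$ gives $e_{[j]}=Yv$ for a zero-one vector $v$ with at most $\lambda$ ones. Hence $\|e_{[j]}\|_{Q_0^{-1}}^2=v^TY^T(YY^T)^{-1}Yv\le\lambda$.
\end{proof}

\begin{lemma}\label{lem.H}
Let $G=[g_1\ \cdots\ g_K]$ and $Q\succ0$, and suppose that $\|G^Tx\|_{Q^{-1}}\le r$ for all $x\in\Xcal$. Then there is $H\succ0$ such that
\[
\diam_H(\Xcal)\le2r+1,\qquad H\succeq GQ^{-1}G^T,\qquad\text{and}\qquad G^TH^{-1}G\preceq Q.
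\]
\end{lemma}
\begin{proof}
Take $H:=GQ^{-1}G^T+\rho I$ with $\rho>0$ small. The first two claims are immediate since $\Xcal$ is bounded. The second and third are equivalent, by taking the two Schur complements of $\left[\begin{smallmatrix}H&G\\G^T&Q\end{smallmatrix}\right]$.
\end{proof}

\subsection{Online Algorithms}

We first show that all gradient sequences of length $K$ from the set $\mathcal{G}:=\{\pm a_\nu:|\nu|<K\}$ are easy in hindsight.

\begin{lemma}\label{lem.easy}
Every $g\in\mathcal{G}^K$ satisfies $R(g)\le9\sqrt K$ and $B(g)\le22\lambda\sqrt K$.
\end{lemma}
\begin{proof}
Neither quantity depends on the signs, so assume that $g_k=a_{\nu^k}$ for nodes $\nu^1,\dots,\nu^K$. Order $\Omega$ lexicographically. The leaves that extend $\nu^k\sigma$ form an interval $[l_{k,\sigma},r_{k,\sigma}]$, and so
\[
h_{\nu^k}(\omega)=\sum_{\sigma\in\{\pm1\}}\sigma\big(\one[l_{k,\sigma}\le\omega]-\one[r_{k,\sigma}<\omega]\big).
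\]
Sort the indices $k$ according to each of the four lists of endpoints. This gives four orderings, independent of $\omega$, such that $(h_{\nu^k}(\omega))_{k=1}^K$ is a signed sum of four indicators of initial segments, one for each ordering. By Definition~\ref{def.sim}(b), for each $x\in\Xcal$ the vector $G^Tx$ is a convex combination of such sums plus an error of $\ell_\infty$-norm at most $K^{-2}$.

By Doob's inequality, the largest absolute partial sum of $K$ random signs has mean at most $2\sqrt K$. Hence $R(g)\le8\sqrt K+1/K\le9\sqrt K$.

Next, let $Q$ be the sum of four copies of $Q_0$, permuted according to the four orderings. It dominates each copy and the identity, so $\|G^Tx\|_{Q^{-1}}\le4\sqrt\lambda+1\le5\sqrt\lambda$ on $\Xcal$. Lemma~\ref{lem.H} gives $H$ with $\diam_H(\Xcal)\le11\sqrt\lambda$ and $\|g_k\|_{H^{-1}}^2\le Q_{kk}\le4\lambda$. The bound on $B(g)$ follows.
\end{proof}

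\begin{theorem}\label{thm.online}
If $\Xcal$ simulates depth $K\ge32$, then every randomized online algorithm has $\E[\Reg(g)]\ge K$ for some fixed $g\in\mathcal{G}^K$. Consequently, there is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] On the polytope in Theorem~\ref{thm.sim}(i), every algorithm has a sequence $g$ with
\[
\E[\Reg(g)]\ge\exp\big(c\sqrt{\log n\log\log n}\big)\max\{1,B(g),R(g),N(g)\}.
\]
\item[(ii)] On the set in Theorem~\ref{thm.sim}(ii), every algorithm has a sequence $g$ with
\[
\E[\Reg(g)]\ge n^c\max\{1,B(g),R(g)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Draw $\omega\in\Omega$ uniformly and set $g_k:=-\omega_ka_{\omega_{<k}}$. The sign $\omega_k$ is independent of $(x_k,\omega_{<k})$, so $\E[g_k^Tx_k]=0$. On the other hand, $g_k^Tx_\omega=-1$ for all $k$. Thus the expected regret is at least $K$, and this remains true for some fixed $\omega$.

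By Lemma~\ref{lem.easy}, $B(g)$ and $R(g)$ are $O(\sqrt K\log K)$. For the polytope, Theorem~\ref{thm.hindsight} also gives $N(g)=O(\sqrt{K\log n})$. Claims (i) and (ii) follow from the values of $K$ in Theorem~\ref{thm.sim}.
\end{proof}

Theorem~\ref{thm.online} shows that \eqref{eq.box} has no analogue on general polytopes, even with a polylogarithmic factor. The algorithm may know $\Xcal$, $\mathcal{G}$, and $K$. The proof is unchanged if the algorithm sees $a_{\omega_{<k}}$ before iteration $k$ and predicts a number in place of $a_{\omega_{<k}}^Tx_k$, which is the protocol of \cite{FRS} with linear loss. Since Lemma~\ref{lem.easy} covers all of $\mathcal{G}^K$, the theorem also separates the minimax regret over $K$ iterations from the worst-case Rademacher complexity of a known loss set.

\subsection{First-Order Methods for Smooth Convex Objectives}

One might hope that the difficulty is caused only by adversarial gradient sequences. We now show that it remains for a single objective function. We use a maximum of shifted linear functions, as in \cite{NY}, smoothed locally in the spirit of \cite{GN}. For $\omega\in\Omega$, let $g_k:=-\omega_ka_{\omega_{<k}}$ and $\eta:=1/(4K)$, and define
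\begin{equation}\label{eq.f}
f_\omega(x):=\max_{w\in\Delta}\ \Big\{\sum_{k=1}^Kw_k(g_k^Tx-k\eta)-\frac\eta{8\lambda}w^TQ_0w\Big\},
\end{equation}
where $\Delta$ is the unit simplex in $\R^K$. The maximizer $w(x)$ is unique, so $f_\omega$ is convex and differentiable with $\nabla f_\omega(x)=Gw(x)$. Also, $f_\omega(x_\omega)\le-1$.

Each of these functions is well scaled in a suitable Euclidean norm.

\begin{lemma}\label{lem.cond}
For each $\omega$, there is $H\succ0$ such that $\diam_H(\Xcal)\le9\sqrt\lambda$ and, for all $x$ and $x'$,
\[
\|\nabla f_\omega(x)\|_{H^{-1}}\le\sqrt\lambda\quad\text{and}\quad\|\nabla f_\omega(x)-\nabla f_\omega(x')\|_{H^{-1}}\le16\lambda K\|x-x'\|_H.
\]
\end{lemma}
\begin{proof}
The vector $(-\omega_kh_{\omega_{<k}}(\omega'))_{k=1}^K$ equals $-e_{[K]}$ if $\omega'=\omega$. It equals $e_{[j]}-2e_{[j-1]}$ if $\omega'$ first differs from $\omega$ in position $j$. By Definition~\ref{def.sim}(b) and Lemma~\ref{lem.dyadic}, it follows that $\|G^Tx\|_{Q_0^{-1}}\le3\sqrt\lambda+1\le4\sqrt\lambda$ on $\Xcal$. Take $H$ from Lemma~\ref{lem.H} with $Q=Q_0$. This gives the diameter bound, and $\|Gw\|_{H^{-1}}^2\le w^TQ_0w\le\lambda$ for $w\in\Delta$.

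The quadratic term in \eqref{eq.f} is strongly convex with modulus $\eta/(4\lambda)=1/(16\lambda K)$ in the norm $\|\cdot\|_{Q_0}$. Therefore,
\[
\|G(w(x)-w(x'))\|_{H^{-1}}\le\|w(x)-w(x')\|_{Q_0}\le16\lambda K\|G^T(x-x')\|_{Q_0^{-1}}\le16\lambda K\|x-x'\|_H.\qedhere
\]
\end{proof}

Next, we show that a query reveals little unless it already places weight on a long prefix of $\omega$. Let $f_\omega^{(j)}$ be defined as in \eqref{eq.f}, but with $w$ supported on $\{1,\dots,j\}$. This function depends only on $\omega_{\le j}$. As before, $\mu_x(\nu)$ denotes the measure of the leaves that extend $\nu$.

\begin{lemma}\label{lem.local}
Suppose that $x\in\Xcal$, $j<K$, and $\mu_x(\omega_{\le j})\le K^{-2}$. Then $f_\omega$ and $f_\omega^{(j+1)}$ have the same value and gradient at $x$, and $f_\omega(x)\ge-1/2$.
\end{lemma}
\begin{proof}
For $k\ge j+1$, Definition~\ref{def.sim}(b) gives $|g_k^Tx|\le\mu_x(\omega_{<k})+K^{-2}\le2K^{-2}$. Hence, for $k\ge j+2$, the linear coefficient of $w_{j+1}$ in \eqref{eq.f} exceeds that of $w_k$ by at least $\eta-4K^{-2}\ge\eta/2$. On $\Delta$, every partial derivative of $\frac\eta{8\lambda}w^TQ_0w$ lies in $[0,\eta/4]$. Moving weight from $k$ to $j+1$ thus strictly increases the maximand. It follows that $w(x)$ is supported on $\{1,\dots,j+1\}$, which proves the first claim. Placing all weight on $j+1$ gives $f_\omega(x)\ge-2K^{-2}-K\eta-\eta/8\ge-1/2$.
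\end{proof}

\begin{theorem}\label{thm.offline}
Suppose that $\Xcal$ simulates depth $K\ge32$.
\begin{enumerate}
\item[(i)] For each $\omega$ and $\epsilon>0$, method \eqref{eq.pg} applied to $f_\omega$, with $H$ from Lemma~\ref{lem.cond} and a suitable constant step size, has an $\epsilon$-optimal average iterate after $\lceil81\lambda^2/\epsilon^2\rceil$ iterations from any starting point in $\Xcal$.
\item[(ii)] Consider any randomized method that evaluates $(f_\omega,\nabla f_\omega)$ at no more than $K/(4\lambda)-1$ points of $\Xcal$ and returns $\hat x\in\Xcal$. For some $\omega$, with probability at least $1-1/K$,
\[
f_\omega(\hat x)-\min_{x\in\Xcal}f_\omega(x)\ge\tfrac12.
\]
\end{enumerate}
In particular, for accuracy $1/4$ and large $n$, these iteration counts are $O(\log n\log\log n)$ and at least $\exp(c\sqrt{\log n\log\log n})$, respectively, on the polytope in Theorem~\ref{thm.sim}(i). They are $O(\log^2n)$ and at least $n^c$ on the set in Theorem~\ref{thm.sim}(ii).
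\end{theorem}
\begin{proof}
By the standard regret bound for \eqref{eq.pg} and convexity, the error of the average of $T$ iterates is at most $\diam_H(\Xcal)\sup_x\|\nabla f_\omega(x)\|_{H^{-1}}/\sqrt T\le9\lambda/\sqrt T$. This proves (i).

For (ii), let $s:=4\lambda$ and count $\hat x$ as a final query, so that there are at most $K/s$ queries. Fix the random choices of the method and draw $\omega$ uniformly. Consider a modified run in which the $i$th query $x_i$ is answered using $f_\omega^{(is)}$. In this run, $x_i$ depends only on $\omega_{\le(i-1)s}$. Given that prefix, $\omega_{\le is-1}$ is uniform over $2^{s-1}$ strings, whose $\mu_{x_i}$-measures sum to at most one. By Markov's inequality and $2^s\ge16K^4$,
\[
\mathbb{P}\big[\mu_{x_i}(\omega_{\le is-1})>K^{-2}\big]\le K^22^{1-s}\le K^{-2}.
\]
Hence, with probability at least $1-1/K$, Lemma~\ref{lem.local} applies to every query $x_i$ with $j=is-1$. On this event all modified answers are correct, so the modified run is the true run, and $f_\omega(\hat x)\ge-1/2$. Since $f_\omega(x_\omega)\le-1$, the error is at least $1/2$. Averaging over the random choices of the method and then fixing $\omega$ proves (ii). The final claims follow from Theorem~\ref{thm.sim}.
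\end{proof}

To interpret this theorem, call $\inf_H\diam_H(\Xcal)\sup_{x\in\Xcal}\|\nabla f(x)\|_{H^{-1}}$ the condition number of a convex function $f$. Over a box, \eqref{eq.box} shows that Adagrad minimizes any function with condition number $\kappa$ to accuracy $\epsilon$ in $O(\kappa^2/\epsilon^2)$ iterations, without being told $H$. The functions \eqref{eq.f} all have $\kappa=O(\log K)$, yet every feasible first-order method needs $\Omega(K/\log K)$ queries on one of them. On these sets, the cost of not knowing the scaling is thus exponential in the condition number.

\section{Conclusion}\label{sec.conclusion}

We showed that adding linear equations to a box can destroy the competitive guarantee of adaptive scaling. Good multipliers and a good matrix exist in hindsight, but on our instances no online algorithm comes within a polylogarithmic factor of their bounds. The same is true, relative to the best matrix, for first-order methods with feasible queries. With a semidefinite constraint, the loss is polynomial.

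These are worst-case results. They use bounds and many equations, so they do not conflict with the guarantees of \cite{WPZC} or with good performance when there are few constraints. The offline bound does not cover methods that evaluate the objective at infeasible points. Finally, we have not determined the exact worst-case loss for polytopes. Our lower bound is $n^{o(1)}$, and we prove no matching upper bound. A simulation of depth $K$ with $K^{O(1)}$ nonnegative variables would make both of our lower bounds polynomial, and whether one exists is left open.

\end{document}
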